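# Estimating Dyad-Dependent STERGMs from One Cross-Section with Tie Ages

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable temporal exponential-family random graph models (STERGMs) are often fit to a single cross-section of a network, together with the ages of its ties. The methods available for these data either simulate the equilibrium, with no guarantee of success, or use an approximation that requires dyad-independent dissolution. We show that one cross-section with ages identifies the whole transition kernel, with arbitrary dependence in both formation and dissolution. For models with local terms and a degree cap, we then construct a polynomial-time estimator with mean squared error $O(1/n)$ from a census of $n$ nodes, and show that this rate is optimal. For terms based on degrees and nodal attributes, the error is $O(1/m)$ from an egocentric sample of $m$ nodes. These bounds require no weak dependence or mixing assumption, and they are uniform in the size of the time step. At small time steps, a cross-section with ages gives a better rate than two consecutive complete waves without ages.

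## 1 Introduction

Exponential-family random graph models (ERGMs) describe a network at one moment, and their temporal versions describe how it changes from one time step to the next (Hanneke et al., 2010). In the separable subclass (Krivitsky and Handcock, 2014), one ERGM governs which ties form and another governs which ties persist. STERGMs supply the contact networks for many epidemic simulations (Jenness et al., 2018).

The surveys behind these simulations rarely follow a network over time. They record which ties exist now and when each began, usually for a sample of respondents. Krivitsky (2012a) proposed treating such data as a draw from equilibrium and matching moments by simulation. This is the equilibrium generalized method of moments estimator (EGMME). The procedure must simulate the equilibrium at every trial parameter, and we know of no proof that it converges or that its moments identify a general dyad-dependent model.

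The usual alternative is the edges dissolution approximation (EDA) of Carnegie et al. (2015), which fits a static ERGM and adjusts its coefficients for mean duration. Klumb et al. (2021) improved the adjustment for sparse networks. They also proved that, on a fixed node set, the EDA becomes exact as the time step shrinks. Butts (2023) describes the equilibria of related continuous-time processes.

The EDA requires dyad-independent dissolution. It therefore cannot estimate, for example, whether concurrent partnerships end sooner than exclusive ones. Klumb et al. close by asking for a reliable estimator from limited data, and name dyad-dependent dissolution as one of the things it should handle. Two obstacles stand in the way. First, formation statistics are evaluated on the union of two consecutive networks, and the ties that have just dissolved are never seen. Second, the hazard faced by a tie depended on its past neighborhood, which is also unseen.

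We overcome both obstacles here. Section 3.1 states the results, and Section 3.2 proves identification. In Section 3.3 we recover the contribution of the dissolved ties from the newly formed ones. In Section 3.4 we use the ages as lifetimes in a run that starts at the observed network. Sections 3.5 and 3.6 give the estimators for census and egocentric data, and Section 3.7 gives lower bounds. Section 4 discusses their scope.

Several ingredients come from elsewhere. Our estimating equations are of pseudo-likelihood type (Besag, 1975; Fiksel, 1988), and we bound their variance by the method of Chatterjee (2007). Goel et al. (2019) removed the bias caused by independently missing entries when learning Ising models from independent samples, and our correction is of the same kind. Exchanging ages for future lifetimes in a reversible process goes back at least to Watterson (1976). Matching moments by simulation from an observed network is due to Snijders (2001), and fitting ERGMs to egocentric data through an artificial population is developed by Krivitsky and Morris (2017).

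## 2 Materials and Methods

### 2.1 Terminology, Notation, and Conventions

Networks are undirected, have $n\ge2$ nodes, and are identified with their edge sets. For a dyad $d$ we abbreviate $u\cup\{d\}$ to $u\cup d$, and similarly for differences. Each dyad has a known weight $w_d\in[0,1]$, and dyads of weight zero are ignored. The choice $w_d=1/n$ is the size adjustment of Krivitsky et al. (2011). We fix an integer $K$ and call a network *valid* if all its degrees are at most $K$.

Given statistics $g^+,g^-$, coefficients $\theta=(\theta^+,\theta^-)$ and a known time scale $\lambda\ge1$, put

$$
f(u)=1\{u\text{ valid}\}\,\lambda^{-|u|}e^{\theta^+\cdot g^+(u)}\prod_{d\in u}w_d,\qquad h(v)=\lambda^{|v|}e^{\theta^-\cdot g^-(v)}.
$$

The STERGM has transition probabilities

$$
T_{xy}=\frac{f(x\cup y)\,h(x\cap y)}{F(x)H(x)},\qquad F(x)=\sum_{u\supseteq x}f(u),\quad H(x)=\sum_{v\subseteq x}h(v). \tag{1}
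$$

As in Klumb et al. (2021), durations are of order $\lambda$ steps, so large $\lambda$ means a small time step. An `edges` term in each model absorbs any constant factor in $\lambda$. The cap applies to the union $x\cup y$. It amounts to a formation term that counts nodes of degree above $K$ and has coefficient $-\infty$.

Let $(Y_j)$ be the stationary chain. In statements about the data we write

$$x=Y_{-1},\qquad y=Y_0,\qquad u=x\cup y,\qquad v=x\cap y.$$

A dyad is *persistent* if it is in $v$, *new* if it is in $y\setminus x$, *dissolved* if it is in $x\setminus y$, and otherwise *empty*. New and dissolved dyads are *changed*. The *age* of $d\in y$ is $a_d=\min\{j\ge1:d\notin Y_{-j}\}$. The ages thus reveal $v$, but not $u$.

### 2.2 Assumptions

For valid $u$, the change statistics are $z_d^\pm(u)=g^\pm(u\cup d)-g^\pm(u\setminus d)$. We set them to zero when $u\cup d$ is invalid. Let $N_d(u)$ be the set of edges of $u\setminus d$ that have an endpoint within distance $r$, in $u\setminus d$, of an endpoint of $d$. We assume the following.

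(i) At each node, the weights of the incident dyads sum to at most $W$.

(ii) $z_d^\pm(u)=z_d^\pm(N_d(u))$ and $\|z_d^\pm(u)\|\le B$.

(iii) With $G$ ranging over valid connected edge sets of at most $s$ edges, and $w_G=\prod_{d\in G}w_d$, we have for each sign

$$\sum_G w_G\sum_{d\in G}z_d^\pm(G)z_d^\pm(G)^\top\succeq\kappa nI .$$

The true coefficient $\theta_*$ lies in a cube $\Theta=[-R,R]^p$, where $R$ is arbitrary. The positive constants $c,C$ may change from line to line. They depend only on $K,W,r,B,s,\kappa,R,p$, and **never on $n$ or $\lambda$**.

Condition (iii) says that the terms are linearly independent on small configurations. For example, take `edges + degree(1) + degree(2)` with $w_d=1/n$ and $K\ge3$. Stars with one, two and three edges each have total weight of order $n$. Their change statistics are $(1,2,0)$, $(1,0,1)$ and $(1,1,-1)$, so (iii) holds for large $n$. We may add `gwesp` if triangles also have total weight of order $n$, as happens when nodes belong to small groups with constant weights inside each group.

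### 2.3 Sampling Designs

A *census* records $y$ and all the ages.

For *egocentric samples* we consider *nodal models*. Here each node has one of $L$ known types, and $w_d\in\{0,1/n\}$ is determined by the types of the endpoints. Each statistic is a sum over nodes of a fixed function of the node's type and its numbers of neighbors of each type. Constants may then also depend on $L$ and on these functions. This class includes `edges`, `degree`, `concurrent`, `gwdegree`, `nodefactor` and `nodemix`.

We sample $m$ nodes uniformly without replacement. Each reports its own type and, for each of its current ties, the age of the tie and the type of the partner. Partners are not identified.

## 3 Results

### 3.1 Overview of Results

The first result needs none of (i)–(iii).

**Theorem 1.** *In (1), let $h$ be any positive function. Let $f$ be any nonnegative function whose support is nonempty and closed under deleting edges.*

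(a) *The chain is reversible, with stationary distribution proportional to $F(x)H(x)$.*

(b) *Given $(v,u)$, the changed dyads are new or dissolved according to independent fair coins.*

(c) *Given $y$, the ages have the joint law of the times at which the edges of $y$ first dissolve in a run of the chain started at $y$.*

(d) *The law of $(v,y)$ determines $T$.*

Our main results turn this identification into estimation from a single observation.

**Theorem 2.** *Assume (i)–(iii). There is a randomized estimator based on one census such that, for all $n$, all $\lambda\ge1$ and all $\theta_*\in\Theta$,*

$$E\|\hat\theta-\theta_*\|^2\le C/n.$$

*It takes $O(\lambda n^2\log^2(n\lambda))$ expected operations, where evaluating a change statistic counts as one operation.*

**Theorem 3.** *For a nodal model satisfying (i)–(iii), there is a polynomial-time estimator based on one egocentric sample such that, for all $1\le m\le n$, all $\lambda\ge1$ and all $\theta_*\in\Theta$,*

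$$E\|\hat\theta-\theta_*\|^2\le C/m.$$

Here polynomial means polynomial in $n$ and $\lambda$.

**Theorem 4.** *Assume (i) and (ii).*

(a) *Every estimator based on a census has worst-case mean squared error at least $c/n$ over $\Theta$.*

(b) *Suppose that both $g^+$ and $g^-$ contain `edges`. Then every estimator based on the two waves $(x,y)$, without ages, has worst-case mean squared error at least $c\min(1,\lambda/n)$.*

### 3.2 The Equilibrium and Identification

We prove Theorem 1. The chain is irreducible on the support of $f$, since every state communicates with the empty network in one step. The product $F(x)H(x)T_{xy}$ is symmetric in $x$ and $y$. This gives (a), and shows that

$$P(x,y)\propto f(x\cup y)\,h(x\cap y). \tag{2}$$

The right side depends only on $(v,u)$, which gives (b).

By (a), given $Y_0$, the sequence $Y_0,Y_{-1},Y_{-2},\dots$ is a run of the same chain. This gives (c).

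Finally, fix $v\subseteq y$. The possible $x$ are the networks $v\cup(u\setminus y)$ with $u\supseteq y$. Summing (2) over them gives

$$P(v,y)\propto h(v)F(y).$$

Thus $h(y)/h(\varnothing)=P(y,y)/P(\varnothing,y)$ on the support, and $F(y)\propto P(\varnothing,y)$. Möbius inversion gives $f(u)=\sum_{y\supseteq u}(-1)^{|y\setminus u|}F(y)$. So $f$ and $h$ are determined up to constant factors, which proves (d). ∎

We will use one further consequence of (2). Condition on all dyads other than $d$, and suppose that $u\cup d$ is valid. Put $o_d=w_de^{\theta^+\cdot z_d^+(u)}$. Then the states empty, new, dissolved and persistent have probabilities proportional to

$$1,\qquad o_d/\lambda,\qquad o_d/\lambda,\qquad o_d\,e^{\theta^-\cdot z_d^-(v)}. \tag{3}$$

In particular, if we also know that $d\in y$, then $d$ is new with probability

$$\sigma_d(\theta;v)=\big(1+\lambda e^{\theta^-\cdot z_d^-(v)}\big)^{-1}.$$

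### 3.3 Estimating Equations without Weak Dependence

#### 3.3.1 Notation

A *configuration* $\omega$ is a pair of networks whose union $\bar\omega$ is valid. The distance between two configurations is the number of dyads on which they differ, and "Lipschitz" refers to this distance.

A *local sum of size $b$* is a function $\Phi=\sum_d\phi_d$ with two properties:

- $\phi_d(\omega)$ is unchanged when $\omega$ is restricted to $N_d(\bar\omega)\cup d$.
- $|\phi_d(\omega)|\le b\,(1\{d\in\bar\omega\}+w_d)$.

Vectors and matrices are treated entry by entry.

**Lemma 1.** *A local sum of size $b$ satisfies*

$$\sum_d|\phi_d|\le Cbn,\qquad \sum_d|\phi_d(\omega)-\phi_d(\omega')|\le Cb\operatorname{dist}(\omega,\omega').$$

*Proof.* The terms at any one node have total magnitude at most $b(K+W)$, which gives the first bound. Emptying a dyad $e$ affects $\phi_d$ only if an endpoint of $d$ is within distance $r$ of an endpoint of $e$ in $\bar\omega$. There are at most $C$ such nodes. To compare $\omega$ with $\omega'$, empty in both, one at a time, the dyads on which they differ. ∎

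#### 3.3.2 Correcting for the Dissolved Ties

For a function $\Phi(v,u)$ of the partly hidden data, define its *correction*

$$\Phi^\sharp(v,y)=\sum_{v\subseteq u'\subseteq y}2^{|u'\setminus v|}(-1)^{|y\setminus u'|}\,\Phi(v,u').$$

This depends only on what a census records.

**Lemma 2.** *Let $\Phi$ be a local sum of size $b$.*

(a) *If $\Phi=\Phi(x,y)$ and each $\phi_d$ has mean zero given the dyads other than $d$, then $E\Phi^2\le Cb^2n$.*

(b) *If $\Phi=\Phi(v,u)$, then $\Phi^\sharp$ is a local sum of size $Cb$ whose terms each take $O(1)$ evaluations to compute. Moreover $E[\Phi^\sharp\mid v,u]=\Phi$ and $E(\Phi^\sharp-\Phi)^2\le Cb^2n$.*

*Proof.* (a) Let $\Phi_d$ be the value of $\Phi$ after emptying $d$. It is a function of the other dyads, so Lemma 1 gives

$$E\Phi^2=\sum_dE[\phi_d(\Phi-\Phi_d)]\le Cb\sum_dE|\phi_d|\le Cb^2n.$$

(b) By Theorem 1(b), $y$ is uniform among the networks between $v$ and $u$. The coefficient of $\Phi(v,u')$ in $E[\Phi^\sharp\mid v,u]$ is therefore

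$$2^{-|u\setminus u'|}\sum_{u'\subseteq y\subseteq u}(-1)^{|y\setminus u'|}=1\{u'=u\}.$$

For $u'\subseteq y$ we have $N_d(u')\subseteq N_d(y)$. Hence a new edge outside $N_d(y)\cup d$ does not affect $\phi_d(v,u')$, and it contributes a factor $2-1=1$ to $\phi_d^\sharp$. At most $C$ new edges remain, so $\Phi^\sharp$ is local and has size $Cb$.

Given $(v,u)$, it is a $Cb$-Lipschitz function of at most $Kn/2$ independent coins. The Efron–Stein inequality gives the variance bound. ∎

We apply this to

$$
S(\theta)=\sum_dz_d^+(u)\Big[1\{d\in v\}-1\{d\notin u\}\,w_d\,e^{\theta^+\cdot z_d^+(u)+\theta^-\cdot z_d^-(v)}\Big],\qquad U^+(\theta)=S(\theta)^\sharp .
$$

This compares persistent dyads with empty ones, and does not involve $\lambda$. By (3), each term of $S(\theta_*)$ has mean zero given the other dyads. Lemma 2 therefore gives

$$E\|U^+(\theta_*)\|^2\le Cn. \tag{4}$$

The first two derivatives of $S$ and $U^+$ in $\theta$ are also local sums of size $C$.

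#### 3.3.3 The Information in One Network

Call $(v,y)$ *$\alpha$-informative* if each of the matrices

$$
-\nabla_{\theta^+}U^+(\theta)\ \ (\theta\in\Theta),\qquad
I_v=\sum_{d\in y}z_d^-(v)z_d^-(v)^\top,\qquad
I_y=\sum_{d\in y}z_d^-(y)z_d^-(y)^\top
$$

is at least $\alpha nI$.

**Lemma 3.** *There is a constant $\alpha>0$ such that $(v,y)$ is $2\alpha$-informative with probability at least $1-C/n$.*

*Proof.* Let $I_u=\sum_{d\notin u}w_dz_d^+(u)z_d^+(u)^\top$. We first bound $I_u,I_v,I_y$ from below. The idea is that one unit of resampling creates many informative components from any starting point, and changes a local sum by only $O(\sqrt n)$.

Resample each dyad of $(x,y)$ from its conditional law at the rings of an independent rate-one Poisson clock. This process is reversible for (2). Let $P_1$ be its transition operator at time one, and let

$$\mathcal E(\Phi)=\sum_dE\operatorname{Var}(\Phi\mid\text{dyads other than }d)$$

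be its Dirichlet form. By (3), $d$ is nonempty with conditional probability at most $Cw_d$. So every local sum of size $C$ has $\mathcal E(\Phi)\le Cn$. Since $(1-e^{-\tau})^2\le\tau$ for $\tau\ge0$, the spectral theorem gives

$$E(\Phi-P_1\Phi)^2\le\mathcal E(\Phi)\le Cn. \tag{5}$$

Take $G$ as in (iii), and let $G'$ be $G$ or $G\setminus d$. Let $\mathcal O(G,G')$ be the event that, at time one, the edges of $u$ meeting the nodes of $G$ are exactly $G'$ and are all persistent. We claim that this event has probability at least $cw_{G'}$ from every initial state.

Attach a uniform mark to each ring. By (3), we can arrange that a mark above $q_e=Cw_e/(1+Cw_e)$ empties the dyad $e$. We can also arrange that a mark below $cw_e$ makes $e$ persistent whenever the cap permits. Let $\mathcal D$ be the set of dyads that meet the nodes of $G$ and are not in $G'$. Require the following.

1. No $e\in\mathcal D$ receives a mark below $q_e$ in $[0,1]$.
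2. Each initially nonempty $e\in\mathcal D$ receives a mark above $q_e$ before time $1/2$.
3. Each $e\in G'$ rings exactly once in $[0,1]$, after time $1/2$, with a mark below $cw_e$.

These events are independent. The first has probability at least $c$ by (i). The second has probability at least $c$ because it concerns at most $K(s+1)$ dyads. The third has probability at least $cw_{G'}$. After time $1/2$ all of $\mathcal D$ is empty, so the cap permits the updates in 3. This proves the claim.

On $\mathcal O(G,G)$, each $d\in G$ contributes $z_d^-(G)z_d^-(G)^\top$ to both $I_v$ and $I_y$. On $\mathcal O(G,G\setminus d)$, the dyad $d$ contributes $w_dz_d^+(G)z_d^+(G)^\top$ to $I_u$. In either case $G$ is the component of $d$ in $u\cup d$, so no contribution is counted twice.

By (iii), each of $P_1I_u,P_1I_v,P_1I_y$ is therefore at least $cnI$ at every state. By (5) and Chebyshev's inequality, $I_u,I_v,I_y\succeq cnI/2$ with probability at least $1-C/n$.

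Finally, $-\nabla_{\theta^+}S(\theta)\succeq cI_u$ throughout $\Theta$. The Jacobians of $S$ and $U^+$ are $Cn$-Lipschitz in $\theta$. Apply Lemma 2(b) and Chebyshev's inequality on a sufficiently fine net of $\Theta$, of bounded size. This transfers the lower bound from $S$ to $U^+$, uniformly in $\theta$, outside an event of probability $C/n$. ∎

### 3.4 Behavior at Small Time Step Sizes

For bounded $\lambda$, the dissolution coefficients can be estimated by comparing new with persistent edges. When $\lambda$ is large there are only $O(n/\lambda)$ new edges on average, so we must use older ones as well. This section controls runs of up to $\lambda$ steps from an arbitrary valid network.

#### 3.4.1 One Step

Encode a step from a valid network $x$ by its set $t$ of toggled dyads. The next state is $x\Delta t$, and $t$ has law $\nu_{\theta,x}(t)\propto f(x\cup t)h(x\setminus t)$. The next lemma uses standard coupling arguments (Bubley and Dyer, 1997; Ollivier, 2009).

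**Lemma 4.** *There is a constant $C_0$ such that the following hold for $\lambda\ge2C_0$.*

(a) $E|t|\le Cn/\lambda$.

(b) *The laws $\nu_{\theta,x}$ and $\nu_{\theta',x'}$ have a coupling with*

$$E|t\Delta t'|\le \frac C\lambda\big(|x\Delta x'|+n\|\theta-\theta'\|\big).$$

(c) *A $\Lambda$-Lipschitz function of $t$ has variance at most $C\Lambda^2n/\lambda$.*

(d) *Resampling each dyad at rate one for time $\tau$ produces a draw within total variation distance $Cne^{-\tau/2}$ of $\nu_{\theta,x}$.*

*Proof.* Let $p_d$ be the conditional probability that $d\in t$, given the other toggles. For $d\in x$ it equals $\sigma_d(\theta;x\setminus t)$. For $d\notin x$ its odds are $w_d\lambda^{-1}e^{\theta^+\cdot z_d^+(x\cup t)}$ if the cap permits, and zero otherwise.

Thus $\sum_dp_d$ and its gradient in $\theta$ are local sums of size $C/\lambda$ in the configuration $(x,t)$. Lemma 1 gives (a), and also

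$$\sum_d|p_d-p_d'|\le\frac{C_0}\lambda\big(|t\Delta t'|+|x\Delta x'|+n\|\theta-\theta'\|\big).$$

Run the resampling processes for the two laws with the same clocks and uniform marks. The drift of $|t\Delta t'|$ is

$$-|t\Delta t'|+\sum_d|p_d-p'_d|\le-\tfrac12|t\Delta t'|+\frac{C_0}\lambda\big(|x\Delta x'|+n\|\theta-\theta'\|\big).$$

Any stationary law of the coupled process has the required marginals and zero mean drift. This proves (b).

When $(\theta,x)=(\theta',x')$, the expected distance contracts by the factor $e^{-\tau/2}$, which proves (d). It also shows that the semigroup $P_\tau$ of this process takes a $\Lambda$-Lipschitz function $\phi$ to a $\Lambda e^{-\tau/2}$-Lipschitz one. With $\mathcal E$ now its Dirichlet form,

$$\operatorname{Var}\phi=2\int_0^\infty\mathcal E(P_\tau\phi)\,d\tau\le2\Lambda^2\sum_dEp_d\le C\Lambda^2n/\lambda .$$

This proves (c). ∎

#### 3.4.2 A Window of Steps

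Let $X_0=y,X_1,X_2,\dots$ be a run with coefficient $\theta$. Let $A_j=X_0\cap\dots\cap X_j$ be the set of original edges that have not yet dissolved. For a window length $k$, put

$$Z=\sum_{d\in y\setminus A_k}z_d^-(y),\qquad M(\theta;y)=EZ .$$

For a configuration $(A,V)$, with $y$ held fixed, put

$$Q_\theta(A,V)=\lambda\sum_{d\in A}z_d^-(y)\,\sigma_d(\theta;V).$$

**Lemma 5.** *For $\lambda\ge2C_0$, $1\le k\le\lambda$ and every valid $y$:*

(a) $E\|Z-M(\theta;y)\|^2\le Cnk/\lambda$.

(b) *$M(\theta;y)$ is $C$-Lipschitz in $y$.*

(c) *For all $\theta,\theta'\in\Theta$,*

$$\Big\|\frac\lambda k\big[M(\theta;y)-M(\theta';y)\big]-(Q_\theta-Q_{\theta'})(y,y)\Big\|\le C\,\frac k\lambda\,n\|\theta-\theta'\|.$$

*Proof.* Couple two runs step by step using Lemma 4(b), and let $\delta_j=|X_j\Delta X_j'|+|A_j\Delta A_j'|$. A step sends $(X,A)$ to $(X\Delta t,A\setminus t)$, so it increases $\delta_j$ by at most $2|t\Delta t'|$. Hence

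$$E\delta_{j+1}\le(1+C/\lambda)E\delta_j+Cn\|\theta-\theta'\|/\lambda.$$

For $j\le k\le\lambda$ this gives

$$E\delta_j\le C\big(\delta_0+n\|\theta-\theta'\|\,k/\lambda\big). \tag{6}$$

Since $Z$ is a local sum in $(y,A_k)$, (6) proves (b).

The same bound applies from any intermediate state. So $E[Z\mid X_j,A_j]$ is $C$-Lipschitz in $(X_j,A_j)$, and hence in the toggles of step $j$. By Lemma 4(c), each of the $k$ increments of this martingale has variance at most $Cn/\lambda$. This proves (a).

For (c), write $V_j=X_j\cap X_{j+1}$. Given the past and the other toggles, an edge $d\in A_j$ dissolves in the next step with probability $\sigma_d(\theta;V_j)$. Therefore

$$\frac\lambda kM(\theta;y)=\frac1k\sum_{j<k}E\,Q_\theta(A_j,V_j).$$

Couple the runs for $\theta$ and $\theta'$, both started at $y$. The difference of the $j$th terms is

$$E(Q_\theta-Q_{\theta'})(A_j,V_j)+E\big[Q_{\theta'}(A_j,V_j)-Q_{\theta'}(A_j',V_j')\big].$$

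The function $Q_\theta-Q_{\theta'}$ is a local sum of size $C\|\theta-\theta'\|$. By Lemma 4(a), the expected distance from $(A_j,V_j)$ to $(y,y)$ is at most $Cnk/\lambda$. So the first expectation equals $(Q_\theta-Q_{\theta'})(y,y)$ up to the stated error.

The function $Q_{\theta'}$ is a local sum of size $C$, and its two arguments above are at distance at most $\delta_j+\delta_{j+1}$. By (6), the second expectation is also within the stated error. ∎

### 3.5 Estimation from a Census

#### 3.5.1 The Estimator

The estimator uses constants $\rho,\varepsilon,\eta>0$, chosen below. Put $\lambda_0=\max(2C_0,1/\varepsilon)$. For $\lambda<\lambda_0$, define

$$U^-(\theta)=\lambda\sum_{d\in y}z_d^-(v)\big[\sigma_d(\theta;v)-1\{d\notin v\}\big]. \tag{7}$$

For $\lambda\ge\lambda_0$, take $k=\lfloor\varepsilon\lambda\rfloor$ and define

$$U^-(\theta)=\frac\lambda k\big[M(\theta;y)-Z_{\rm obs}\big],\qquad Z_{\rm obs}=\sum_{d\in y}z_d^-(y)\,1\{a_d\le k\}. \tag{8}$$

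Let $U=(\rho U^+,U^-)$. Let $\hat U$ be the same function, except that in (8) we replace $M(\theta;y)$ by the value of $Z$ from one fresh run of $k$ steps. With $\Pi$ denoting projection onto $\Theta$, start at $\theta^{(0)}=0$ and iterate

$$\theta^{(i+1)}=\Pi\Big(\theta^{(i)}+\frac\eta n\,\hat U(\theta^{(i)})\Big). \tag{9}$$

The estimate $\hat\theta$ is the result after $\lceil C\log n\rceil$ iterations.

#### 3.5.2 Derivation of the Error Bound

We prove Theorem 2. Suppose first that $(v,y)$ is $\alpha$-informative, and write $\xi=\theta-\theta'$. The gradient of $\lambda\sigma_d$ in $\theta^-$ is $-\lambda\sigma_d(1-\sigma_d)z_d^-$, and $c\le\lambda\sigma_d(1-\sigma_d)\le C$ for all $\lambda\ge1$.

Use the bound on $I_v$ in case (7). Use the bound on $I_y$ and Lemma 5(c) in case (8). Together with the bound on the Jacobian of $U^+$, these give

$$\xi^+\cdot\big(U^+(\theta)-U^+(\theta')\big)\le n\big(-c_1\|\xi^+\|^2+C_1\|\xi^+\|\|\xi^-\|\big),$$

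$$\xi^-\cdot\big(U^-(\theta)-U^-(\theta')\big)\le n\big(-c_1\|\xi^-\|^2+C_1\varepsilon\|\xi\|^2\big).$$

The constants $c_1\le C_1$ do not depend on $\rho$ or on $\varepsilon\le1$. Choose $\rho=c_1^2/C_1^2$ and $\varepsilon=\rho c_1/(4C_1)$, and put $c_2=\rho c_1/4$. We have

$$C_1\|\xi^+\|\|\xi^-\|\le \frac{c_1}2\|\xi^+\|^2+\frac{C_1^2}{2c_1}\|\xi^-\|^2,$$

so adding $\rho$ times the first inequality to the second gives

$$\xi\cdot\big(U(\theta)-U(\theta')\big)\le-c_2n\|\xi\|^2.$$

Lemmas 1 and 5(c) also give $\|U(\theta)-U(\theta')\|\le C_2n\|\xi\|$, for some $C_2>c_2$. With $\eta=c_2/C_2^2$, the map $\theta\mapsto\theta+\eta U(\theta)/n$ therefore contracts distances by the factor $q=(1-c_2^2/C_2^2)^{1/2}<1$. Projection does not increase distances, so

$$\|\theta^{(i+1)}-\theta_*\|\le q\|\theta^{(i)}-\theta_*\|+\frac\eta n\|U(\theta_*)\|+\frac\eta n\|(\hat U-U)(\theta^{(i)})\|. \tag{10}$$

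We next check that

$$E\|U(\theta_*)\|^2\le Cn. \tag{11}$$

For $U^+$ this is (4). In case (7), the terms have conditional mean zero by (3) and form a local sum of size $C\lambda_0$, so Lemma 2(a) applies.

In case (8), Theorem 1(c) says that, given $y$, $Z_{\rm obs}$ has the law of $Z$ under $\theta_*$. Since $k\ge\varepsilon\lambda/2$, Lemma 5(a) bounds the second moment by $Cn\lambda/k\le Cn$. The same lemma bounds the second moment of the simulation error $\hat U-U$ by $Cn$.

Now take $L^2$ norms in (10) on the event that $(v,y)$ is $\alpha$-informative. After $i$ iterations the norm is at most $Cq^i+Cn^{-1/2}$. The complementary event has probability at most $C/n$ by Lemma 3, and $\Theta$ is bounded. This proves the error bound.

It remains to count operations. Evaluating $U^+$ or (7) takes $O(n^2)$ operations. In case (8) we simulate $O(\lambda\log n)$ steps in all. We generate each by Lemma 4(d) with $\tau=C\log(n\lambda)$, using $O(n^2\tau)$ expected updates. The accumulated total variation error is then at most $1/n$, which adds at most $C/n$ to the mean squared error. ∎

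### 3.6 Estimation from an Egocentric Sample

We will build a synthetic network from the sample and run (9) on it.

#### 3.6.1 The Synthetic Network

The *profile* of a node consists of its type and its numbers of persistent and of changed edges to each type. There are boundedly many possible profiles. Let $n_\pi$ be the number of nodes with profile $\pi$.

The indicator that a node has profile $\pi$ depends only on the edges at that node. As in Lemma 2, its correction is a bounded function of the node's report, and $E(n_\pi^\sharp-n_\pi)^2\le Cn$. Let $\hat n_\pi$ be $n/m$ times the sum of these corrections over the sample. Then $E(\hat n_\pi-n_\pi)^2\le Cn^2/m$.

Choose nonnegative integers $\tilde n_\pi$, with the correct total for each type, that are closest to $(\hat n_\pi)$ in $\ell^1$. The true counts are one candidate, so

$$E\|(\tilde n_\pi)-(n_\pi)\|_1^2\le Cn^2/m. \tag{12}$$

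Assign profiles to nodes according to these counts, and apply the following version of the configuration model (Bollobás, 1980).

1. Give each node the half-edges prescribed by its profile. A *class* consists of a pair of types and a status, persistent or changed.
2. In a class with equal types, order the half-edges at random and pair consecutive ones. In a class with different types, order each side at random and pair by position. Discard any excess.
3. Call a pair *bad* if it is a loop or joins the same nodes as another pair. Erase all bad pairs.
4. Keep each changed edge as a new edge with probability $1/2$, independently, and drop it otherwise.

Let $\tilde v$ be the resulting set of persistent edges, and let $\tilde y$ consist of the persistent and new edges.

**Lemma 6.** *If $\Phi(v,y)$ is $C$-Lipschitz and invariant under permutations of nodes that preserve types, then*

$$E\big(\Phi(\tilde v,\tilde y)-\Phi(v,y)\big)^2\le Cn^2/m.$$

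*Proof.* Let $\Psi$ be the mean of $\Phi$ under steps 1–4, viewed as a function of the profile counts. Transposing two half-edges in an ordering changes at most $C$ dyads, and changing a coin changes one. Revealing the orderings and coins one entry at a time thus gives a martingale with $O(n)$ bounded increments. Hence the variance of $\Phi$ under the construction is at most $Cn$.

A half-edge can be added to a uniform ordering by placing it last and swapping it with a uniformly chosen position. This also changes at most $C$ dyads. So $\Psi$ is $C$-Lipschitz in the counts, for the $\ell^1$ norm.

In a nodal model, the weight $f(u)h(v)2^{|u\setminus v|}$ of $(v,u)$ depends only on the profiles. Given the true profiles, $(v,u)$ is therefore uniform among their realizations. Every realization arises from the same number of pairings. By Theorem 1(b), $(v,y)$ consequently has the law of steps 1–4, applied to the true profiles and conditioned on having no bad pair.

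We show below that this conditioning event has probability at least $c$. It follows that $E(\Phi(v,y)-\Psi((n_\pi)))^2\le Cn$. Combining this with the variance bound, the Lipschitz property of $\Psi$ and (12) proves the lemma.

For the probability bound we use a switching argument in the manner of McKay (1985). Call a class *small* if it has fewer than $\ell_0$ pairs, where $\ell_0$ is a large constant. With probability at least $c$, all small classes are paired as in one fixed realization of the profiles. Condition on this, and let $J$ count the bad pairs in the other classes. If $J=0$, there are no bad pairs at all.

In a class with $\ell\ge\ell_0$ pairs, a given half-edge lies in a bad pair with probability at most $C/\ell$. To see this, reveal the partners of the other half-edges at its node. Its own partner must then be one of at most $K(K+1)$ half-edges for the pair to be bad. So $EJ\le C_3$, where $C_3$ does not depend on $\ell_0$.

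Suppose that $1\le J=j\le2C_3$, and choose a bad pair $ab$ in a class with $\ell\ge\ell_0$ pairs. If $\ell_0$ is large, at least $\ell/2$ pairs $a'b'$ in this class are not bad and have no node within distance one of the nodes of $ab$. Replacing $ab,a'b'$ by $ab',a'b$ decreases $J$.

Given the outcome and the class, the original pairing is determined by $a$ and $b$. These half-edges still lie at equal or adjacent nodes, so there are at most $C\ell$ possibilities. Counting the switchings in both directions gives $P(J=j)\le CP(J<j)$. By induction,

$$\tfrac12\le P(J\le2C_3)\le CP(J=0),$$

as required. ∎

#### 3.6.2 Derivation of the Error Bound

We prove Theorem 3. In a nodal model, the change statistic of an edge is a sum of two bounded terms, each determined by the report of one endpoint. Thus $Z_{\rm obs}$ is a sum over nodes of bounded functions of their reports. Let $\tilde Z$ be $n/m$ times the corresponding sum over the sample, so that $E\|\tilde Z-Z_{\rm obs}\|^2\le Cn^2/m$.

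Run (9) with $(\tilde v,\tilde y,\tilde Z)$ in place of $(v,y,Z_{\rm obs})$. By Lemmas 1, 2 and 5(b), Lemma 6 applies to $U^+(\theta_*)$, to (7) at $\theta_*$, and to $M(\theta_*;y)$. Hence (11) holds for the synthetic data with $Cn^2/m$ on the right.

Lemma 6 also applies to the entries of the matrices in Lemma 3. Using a net of $\Theta$ as in that lemma, we find that $(\tilde v,\tilde y)$ is $\alpha$-informative with probability at least $1-C/m$.

Inequality (10) holds for every $\alpha$-informative pair, whatever value is used for $Z_{\rm obs}$. The argument of Section 3.5.2 now gives mean squared error at most $C/m$. ∎

### 3.7 Lower Bounds

We prove Theorem 4. By (2), the laws of $(x,y)$ along a segment $\theta=\tau\xi$, $0\le\tau\le R$, form a one-parameter exponential family. Let $\Gamma$ be its sufficient statistic, normalized to vanish on the empty configuration. Suppose that $|E_\tau\Gamma|\le b$ on the segment.

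Divide $[0,R]$ into $J=\lceil4\sqrt{Rb}\,\rceil$ equal intervals. The mean $E_\tau\Gamma$ is nondecreasing, so it increases by at most $2b/J$ on one of them. The symmetrized Kullback–Leibler divergence between the endpoints of that interval is then at most $(R/J)(2b/J)\le1/8$.

By Pinsker's inequality, the two laws are within total variation distance $1/4$. Every estimator based on $(x,y)$ thus has mean squared error at least

$$c(R/J)^2\ge c\min(1,1/b)$$

at one of the endpoints.

For (a), let $\xi$ be a formation coordinate. By (ii) we may take $b=Cn$. On this segment $\theta^-=0$. By Theorem 1(c), the ages given $y$ are then independent geometric variables whose law does not depend on $\tau$. A census can therefore be simulated from $(x,y)$ without knowing $\tau$, and the bound applies to it.

For (b), let $\xi$ equal $1$ on the formation `edges` coordinate, $-1$ on the dissolution `edges` coordinate, and zero elsewhere. Then $\Gamma=|u|-|v|$ counts changed dyads. By (3) we may take $b=Cn/\lambda$. ∎

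## 4 Discussion

We have shown that a single cross-section with ages suffices to estimate both halves of a local, degree-capped STERGM at the optimal rate. For nodal models, an egocentric sample suffices at the rate $1/m$.

### 4.1 What the Ages Contribute

Under the EDA, ages enter through their mean within each type of dyad. When dissolution is dyad-dependent, the marginal hazard is no longer constant (Krivitsky, 2012b), and a mean age no longer determines a dissolution coefficient.

Our estimator uses the ages in two ways. The ties of age one are a random half of the changed dyads, so they stand in for the ties that dissolved. The ties of age at most $k$ provide the equivalent of $k$ steps of follow-up on the observed network.

Theorem 4(b) shows that the second use is necessary. An estimator that sees only which ties are new has less information than two consecutive waves. It therefore loses a factor of order $\lambda$ in mean squared error when $\lambda\le n$.

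### 4.2 Dyad-Dependence and Computation

The EGMME must reach equilibrium at each trial parameter, which can be very slow under strong dependence. The iteration (9) never simulates the equilibrium. For bounded $\lambda$ it needs no simulation of the dynamics at all. For large $\lambda$ it uses $O(\log n)$ runs, each lasting a fixed fraction of a typical duration. Individual steps are then easy to simulate because few dyads change in each. This is why the bounds hold on every cube $\Theta$, including any that contains a phase transition.

### 4.3 Limits of the Results

We assume stationarity, a correctly specified model, and ages recorded to the nearest time step. The degree cap in Theorems 2 and 3 may be any constant, but the proofs do not cover uncapped models. They also do not cover caps imposed on $x$ and $y$ separately, since these break both separability and Theorem 1(b).

The constants in our proofs deteriorate quickly with $K$, $r$ and $R$, and the tuning constants we derive are conservative. We have not studied finite-sample performance by simulation. We prove optimality of the rate for a census only, and we do not claim an optimal asymptotic variance.

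### 4.4 Outlook

Two questions remain especially relevant to applications. One is to find standard errors that stay valid under strong dependence. The other is to allow hazards that depend explicitly on both a tie's age and its neighborhood. The network process is then no longer first-order Markov, so the reversal in Theorem 1(c) would need a replacement.
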